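# Variable projection in nearly linear time for multilevel mosaic Hankel structures with a fixed window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured low-rank approximation of multichannel data on a $D$-dimensional box is considered. The inner problem of variable projection asks for the nearest solution of a system of partial difference equations with constant coefficients. Its Gram matrix can be singular or arbitrarily ill-conditioned. We fix $D$, the number of channels and the window size, and assume diagonal weights of bounded ratio within each channel. We construct a preconditioner that reduces the ratio of the extreme nonzero eigenvalues to a power of $\log n$, where $n$ is the number of window positions. The bound is uniform over all systems of equations, including overdetermined and rank-deficient ones. Consequently, the cost function can be evaluated to relative accuracy $\varepsilon$ in $n(\log n)^{O(1)}\log(1/\varepsilon)$ arithmetic operations. The constants come from a compactness argument and are not explicit.

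## 1. Introduction

A *multilevel Hankel matrix* is obtained by sliding a window over an array and recording the entries seen in each position as a column. Its left kernel consists of linear difference equations satisfied by the array. Fitting such equations to data leads to the following problem, see [1, 3].

**Problem 1 (Structured low-rank approximation).** Given a structure $\mathscr H$ with values in $\mathbb R^{m\times n}$, data $p$, a weight matrix $\mathrm W$ and a rank reduction $d$,
$$
\text{minimize }\ \|p-\widehat p\|_{\mathrm W}^2\quad\text{subject to}\quad \operatorname{rank}\mathscr H(\widehat p)\le m-d. \tag{SLRA}
$$

The *variable projection* method [1, 2] minimizes, over full row rank matrices $R\in\mathbb R^{d\times m}$, the cost function
$$
f(R):=\min\{\|p-\widehat p\|_{\mathrm W}^2:\ R\,\mathscr H(\widehat p)=0\}. \tag{INNER}
$$
This paper concerns the complexity of evaluating $f$ and its derivatives.

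### 1.1. Multilevel mosaic Hankel structure

Fix the number of levels $D\ge1$, the number of blocks (channels) $q\ge1$ and the window degree $\ell\ge0$. For $\mathbf n=(n_1,\dots,n_D)$ put $N:=\mathbf n-1+\ell$. Inequalities between integer vectors are componentwise, and a scalar stands for a constant vector.

The parameter $p$ consists of $q$ arrays $p^{(i)}=(p^{(i)}_t)_{0\le t\le N}$, and
$$
\mathscr H(p)_{(i,\alpha),\,t}:=p^{(i)}_{\alpha+t},\qquad 1\le i\le q,\quad 0\le\alpha\le\ell,\quad 0\le t\le\mathbf n-1 .
$$
This matrix has $m=q(\ell+1)^D$ rows and $n=n_1\cdots n_D$ columns. We assume $n\ge2$. For $D=1$ it is the layered Hankel structure of [1].

We make the following assumption on the weights.

**(W)** The matrix $\mathrm W$ is diagonal. Each block is either *fixed* (all its weights are infinite), or has finite positive weights whose ratios are at most $\omega\ge1$.

Ratios between weights of different blocks are unrestricted. The Frobenius norm satisfies (W) with $\omega=(\ell+1)^D$.

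### 1.2. Variable projection and methods for the inner problem

Let $T(R)$ be the matrix of the map $p\mapsto\operatorname{vec}(R\mathscr H(p))$. With $\infty^{-1/2}=0$, put
$$
G:=T(R)\mathrm W^{-1/2},\qquad s:=T(R)p,\qquad \Gamma:=GG^\top .
$$
Problem (INNER) is feasible exactly when $s\in\operatorname{range}G$, which always holds if no block is fixed. In that case [1, Section 3]
$$
\Delta p^*=G^\top\Gamma^{+}s,\qquad f(R)=\|\Delta p^*\|^2,\qquad \widehat p=p-\mathrm W^{-1/2}\Delta p^* . \tag{LN}
$$

For $D=1$, Usevich and Markovsky [1] evaluate $f$ in time linear in $n$ by a banded Cholesky factorization of $\Gamma$. Their method needs $\Gamma$ to be invertible, and its accuracy depends on the condition number of $\Gamma$. They name both issues as topics for further work, and suggest applying the approach to other structures. A more accurate projection for scalar one-level Hankel matrices is given in [4].

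For $D\ge2$ three difficulties arise together.

- The bandwidth of $\Gamma$ grows with the box.
- For unit weights, $\Gamma$ is multilevel block-Toeplitz, and its matrix symbol can lose rank at points, on curves or on surfaces that move with $R$.
- If $d>q$, then on all large boxes $G$ has more rows than columns, so $\Gamma$ is singular for *every* $R$.

The last case includes the basic model of a scalar sum of finitely many exponentials, which needs at least $D$ equations.

On a cube with $D\ge2$, nested dissection [5] takes $O(n^{3(D-1)/D})$ operations and forms dense matrices with about $n^{2(D-1)/D}$ entries. Two-level banded Toeplitz systems are treated in [6, 7], and [7] reports an $O(n\log^2n)$ direct method based on circulant embedding. Circulant preconditioners are effective for many Toeplitz least-squares problems [8], but matrix algebra preconditioners do not in general give optimal convergence for multilevel symbols with zeros [9]. Multigrid methods [10, 11] adapt their transfer operators to isolated zeros of the symbol. Windowed Fourier preconditioners were proposed for elliptic equations in [12]. We know of no earlier nearly linear bound that covers arbitrary systems $R$ in arbitrary dimension.

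### 1.3. Main results and composition of the paper

Put $\gamma:=D(2D+1)$. For fixed $D,q,\ell$ we prove the following, with constants independent of $R$.

1. For unit weights and boxes whose sides exceed a constant, there is a preconditioner $\mathrm M$, applicable in $O(n\log n)$ operations, such that
$$c(\log n)^{-\gamma}\,\Gamma\preceq\Gamma\mathrm M\Gamma\preceq C\,\Gamma\qquad\text{(Theorem 1)}.$$
2. Under (W), on every box and for $d\le m$, a feasible problem (INNER) can be solved to relative accuracy $\varepsilon$ in $O(\sqrt\omega\,n(\log n)^{1+\gamma/2}\log(1/\varepsilon))$ operations (Theorem 2).
3. For finite weights and boxes as in 1, the optimal correction is a Lipschitz function of one projector whose size does not depend on $n$. Along families on which this projector has constant rank, derivatives are also computable in nearly linear time for bounded $\omega$ (Theorem 3).

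No assumption is made on the rank or the conditioning of $\Gamma$, or on the zeros of its symbol.

The preconditioner is an additive subspace correction [13] built from windowed Fourier expansions [14]. Its analysis is a division problem for polynomial modules. We follow the scheme of cohomology with bounds used for the Ehrenpreis–Malgrange–Palamodov theorem [15, Section 7.6], together with the $\bar\partial$ descent of [16] and weighted Cauchy kernels in the spirit of [17]. The local step uses the ideas of flatness and privileged neighbourhoods [18, 19]. Related estimates for polynomial modules on the ball appear in recent work on the Arveson–Douglas conjecture [20, 21].

The classical division estimates depend on the module and lose polynomial factors, which would destroy a nearly linear bound. We avoid these losses with a division lemma that is uniform over all modules of bounded degree, and with local norms that are monotone in the scale. The monotonicity is what handles the faces and corners of the box.

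Section 2 restates the problem in terms of polynomials, and Section 3 defines the preconditioner. Section 4 contains the division estimates. Section 5 gives the main theorem and the complexity bound. Section 6 treats sensitivity, derivatives and accuracy. Technical proofs are in Appendix A.

### 1.4. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal P_K$ | complex polynomials in $z_1,\dots,z_D$ of degree at most $K_j$ in $z_j$, with the Euclidean norm of the coefficients |
| $\mathbb T,\ \mathbb D$ | the unit circle and the open unit disc |
| $\operatorname{dist}$ | chordal distance on the Riemann sphere $\widehat{\mathbb C}$ |
| $A^*,\ A^+$ | conjugate transpose and pseudoinverse |
| $\Lambda$ | $(\log n)^D$ |

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $D,q,\ell$ and on any displayed subscripts. Operation counts refer to exact arithmetic with zero tests. Square roots of the weights, window values and roots of unity do not depend on $R$ or $p$, and are assumed to be tabulated.

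## 2. Variable projection in polynomial form

### 2.1. Basic properties

Identify arrays with their generating polynomials, and $R$ with the $d\times q$ polynomial matrix $R(z)$ with entries $\sum_\alpha R_{j,(i,\alpha)}z^\alpha$. Then $T(R)^\top$ is the multiplication map
$$
\mathcal P_{\mathbf n-1}^d\to\mathcal P_N^q,\qquad y(z)\mapsto R(z)^\top y(z).
$$
For $K\ge\ell$ define
$$
\mathcal V_K=\mathcal V_K(R):=R(z)^\top\mathcal P^d_{K-\ell}\subset\mathcal P_K^q .
$$
Thus $\mathcal V_N$ is the complexified range of $T(R)^\top$. For unit weights, $\Delta p^*$ is the orthogonal projection of $p$ onto $\mathcal V_N$.

**Note 1.** Blocks with different or nonrectangular windows are covered by padding $R$ with zeros. Structures $\Phi\mathscr H$ and striped structures (several data records) reduce to the present case by [1, Lemmas 1 and 3].

### 2.2. From weighted $2$-norm to $2$-norm

Let $\widetilde R$ be obtained by dividing each block of columns of $R$ by the square root of the least weight of that block. Fixed blocks become zero. Under (W),
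$$
G=T(\widetilde R)\,\Theta,\qquad \Theta\ \text{diagonal},\qquad \omega^{-1/2}\mathrm I\preceq\Theta\preceq\mathrm I , \tag{SC}
$$
where $\Theta$ does not depend on $R$. Since our estimates are uniform in $R$, it is enough to precondition $T(R)T(R)^\top$ for arbitrary $R$.

## 3. The preconditioner

The construction has one integer parameter $k\ge\max(\ell,2)$. It is fixed in Section 4.3 as a function of $D,q,\ell$. From now on $K:=N-k$, and we assume $K\ge6$.

### 3.1. Wave packets

First let $D=1$. Fix a smooth function $g:\mathbb R\to[0,1]$ that is supported in $[1/8,7/8]$ and equals one on $[1/4,1/2]$. For $2\le L\le K+2$ and $\zeta\in\mathbb T$ put
$$
g_L(t):=g\Big(\frac{t+1}{L}\Big),\qquad \psi_{L,\zeta}(z):=\frac1L\sum_t g_L(t)(\bar\zeta z)^t\in\mathcal P_K .
$$
In particular, $\psi_{2,\zeta}=1/2$.

**Lemma 1.** For every integer $r\ge0$ and every $z\in\widehat{\mathbb C}$,
$$
|\psi_{L,\zeta}(z)|\max(1,|z|)^{-K}\le C_r\,(1+L\operatorname{dist}(z,\zeta))^{-r}.
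$$
Moreover, $|\psi_{L,\zeta}(z)|\ge c$ if $|z|\ge1-1/L$ and $|\arg(z/\zeta)|\le1/L$.

*Proof.* See Appendix A. ∎

We use the *scales* $L=2^{-\nu}(K+2)\ge2$, $\nu=0,1,\dots$. For each scale let $L'$ be the power of two in $[L,2L)$, and let $\zeta$ run over the $L'$-th roots of unity.

- The *left packets* are $\psi_{L,\zeta}$. They have window $g_L(t)$ and centre $(1-1/L)\zeta$.
- The *right packets* are $z^K\psi_{L,\zeta}(1/z)$. They have window $g_L(K-t)$ and the reciprocal centre.

For general $D$, a packet $\psi_a\in\mathcal P_K$ is a product of one packet in each variable. Its window is the product of the windows, its centre $w_a$ is the vector of the centres, and $L_a$ is the product of the scales. There are at most $8^D\prod_j(K_j+2)=O(n)$ packets, and they do not depend on $R$.

### 3.2. Definition and evaluation

Write $T=T(R)$. Let $Z_a:\mathcal P^d_{k-\ell}\to\mathcal P^d_{\mathbf n-1}$ be multiplication by $\psi_a$, and define
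$$
\mathrm M(R):=\sum_a Z_a\,(Z_a^*TT^\top Z_a)^+Z_a^* . \tag{M}
$$
This matrix is real, because the set of packets is closed under conjugation of coefficients. The range of $T^\top Z_a$ is $\psi_a\mathcal V_k$. Therefore
$$
\mathrm S:=T^\top\mathrm MT=\sum_a\mathrm P_a, \tag{S}
$$
where $\mathrm P_a$ is the orthogonal projector onto $\psi_a\mathcal V_k\subset\mathcal V_N$.

**Lemma 2.** For $d=O(1)$, the preconditioner can be set up, and applied to a vector, in $O(n\log n)$ operations.

*Proof.* In one variable, the inner product of $z^\alpha\psi_a$ and $z^{\alpha'}\psi_a$ is a power of $\zeta$ times $L^{-2}$ times an autocorrelation of the window. Only lags up to $k$ occur, and they are computed once for each window. In several variables these inner products multiply. Hence each of the $O(n)$ pseudoinverses in (M) costs $O(1)$ operations.

For a fixed window, all products by $Z_a^*$ are obtained from $O(1)$ fast Fourier transforms of size $L_1'\times\dots\times L_D'$, one for each shift and component. The same holds for the adjoint operation. These sizes sum to $O(n)$. ∎

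**Example 1.** For systems of equations one cannot simply take $k=\ell$. Let $D=\ell=1$, and let the rows of $R(z)$ be $(1,\epsilon)$ and $(z,0)$. For every $\epsilon\ne0$, the vector $x=(0,z)^\top$ lies in $\mathcal V_2\subset\mathcal V_N$. As $\epsilon\to0$, however, the spaces $\psi_a\mathcal V_1$ converge to spaces with zero second component. So $k=1$ would give $x^*\mathrm Sx\to0$. The local spaces must contain consequences of the equations as well as the equations themselves.

## 4. Division with uniform bounds

We need to write every element of $\mathcal V_N$ as a sum of elements of the spaces $\psi_a\mathcal V_k$ without much cancellation. A *syzygy* of a polynomial matrix $B$ is a vector $u$ with $Bu=0$. We use three classical facts.

- **(F1)** The polynomial syzygies of $B$ have generators whose degrees are bounded in terms of $D$ and the size and degree of $B$ only [22].
- **(F2)** At every point, the germs of holomorphic syzygies are generated by the polynomial ones. This is flatness of the ring of germs over the polynomial ring [23].
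- **(F3)** If a holomorphic vector function on a polydisc is locally of the form $Bu$ with $u$ holomorphic, then it is so on the whole polydisc. This follows from Cartan's Theorem B [15, Chapter VII].

### 4.1. Local division

For a subspace $\mathcal M\subset\mathcal P_\ell^q$ let $\mathcal M_k:=\operatorname{span}(\mathcal P_{k-\ell}\mathcal M)$. If the values of a function $F$ are polynomials, put
$$
(\operatorname{ev}F)(\xi):=F(\xi)(\xi).
$$

**Lemma 3 (Uniform local division).** There are $k\ge\ell$, $\eta\in(0,1)$ and $C$, depending only on $D,q,\ell$, with the following property. Let $\mathcal M\subset\mathcal P^q_\ell$ be any subspace. Let $x:\mathbb D^D\to\mathbb C^q$ be bounded and holomorphic, with its germ at each point in the module generated by $\mathcal M$. Then there is a holomorphic $F:\eta\mathbb D^D\to\mathcal M_k$ such that
$$
\operatorname{ev}F=x,\qquad \sup\|F\|\le C\sup\|x\|.
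$$

*Proof.* See Appendix A. ∎

The conclusion persists if $k$ or $C$ is increased or $\eta$ is decreased. By dilation, for $0<r\le1$ it also holds for the pair of polydiscs $r\mathbb D^D$ and $\eta r\mathbb D^D$, with constant $Cr^{-kD}$.

### 4.2. Local norms

**Sections.** Let $X:=\widehat{\mathbb C}^D$ and $0\le K'\le N$. A *section of degree* $K'$ is a section of the line bundle $\mathcal O(K')$. Concretely, it is a function $u(z)$ that is represented by $u(z)\prod_{j\in J}z_j^{-K'_j}$ in the chart where the variables $z_j$, $j\in J$, are replaced by $1/z_j$. The holomorphic sections on $X$ are the elements of $\mathcal P_{K'}$. Sections may take values in a finite-dimensional space.

From now on, whenever we take the modulus or a norm of a value $u(z)$ of a section, the factor $\prod_j\max(1,|z_j|)^{-K'_j}$ is understood.

**Local coordinates.** On the $j$-th sphere define
$$
\rho_j(z):=\max\Big(\frac1{N_j},\ 1-\min(|z|,|z|^{-1})\Big),\qquad
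\beta_j(z,w):=1+\frac{\operatorname{dist}(z,w)}{\rho_j(w)},
$$
and on $X$ let $\beta(z,w):=\prod_j\beta_j(z_j,w_j)$. At the centre of a one-variable packet of scale $L$ we have $\rho_j=1/L$. The local coordinates $\xi$ at $w\in X$ are given by
$$
z_j=w_j+\rho_j(w_j)\xi_j\quad\text{if }|w_j|\le1,\qquad
z_j^{-1}=w_j^{-1}+\rho_j(w_j)\xi_j\quad\text{if }|w_j|>1 .
$$
For $r\le1$, let $U(w,r)$ be the set where $\xi\in r\mathbb D^D$. Let $u^w(\xi)$ be the representative of a section $u$ in this chart, as a function of $\xi$. The following properties are immediate.

- We have $(uv)^w=u^wv^w$, and $e\mapsto e^w$ is a linear bijection of each $\mathcal P_k$.
- On $U(w,1)$ the $j$-th chart variable has modulus at most $1+1/N_j$. Hence $|u^w(\xi)|\asymp|u(z)|$ there.
- Each factor of $U(w,r)$ lies between two chordal discs about $w_j$ with radii comparable to $r\rho_j(w_j)$.
- The function $\rho_j$ is Lipschitz with an absolute constant, and $\rho_j(z_j)\asymp\rho_j(w_j)$ on $U(w,1/2)$.

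The last two properties give a constant $c_0\in(0,1)$ such that, for $r\le1/4$,
$$
U(w,c_0r)\cap U(w',c_0r)\ne\emptyset\ \Longrightarrow\ U(w,c_0r)\subset U(w',r). \tag{U}
$$
They also give, for each $\delta\le1/4$, a *$\delta$-partition*. By this we mean finitely many points $w_b$ and a smooth partition of unity $\chi_b$ such that:

- $\operatorname{supp}\chi_b\subset U(w_b,\delta)$;
- the first derivatives of $\chi_b$ in the local coordinates at $w_b$ are at most $C_\delta$;
- each point lies in at most $C_\delta$ of the sets $U(w_b,1/2)$.

To construct it, take a maximal disjoint family of discs $U(w_b,c_0\delta/2)$ in each factor. By (U), the discs $U(w_b,\delta/2)$ cover the sphere, and comparison of areas bounds the overlap. Normalize a sum of bump functions and take products.

**Norms.** For $e\in\mathcal P_k$ put $\|e\|_w:=\|e^w\|$. On any subspace
$$
E\subset\mathcal P_{k_i}\otimes\dots\otimes\mathcal P_{k_0}\otimes\mathbb C^q, \tag{E}
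$$
let $\|\cdot\|_w$ be the Hilbert tensor product of these norms and the Euclidean norm. The degrees $k_0,\dots,k_i$ will depend only on $D,q,\ell$. Let $\bar k$ be a bound for their sum.

**Lemma 4.** For all $e\in E$ and $z,w\in X$,
$$\|e\|_z\le C\beta(z,w)^{\bar k}\|e\|_w .$$

*Proof.* Operator norms multiply under Hilbert tensor products, so it suffices to treat a scalar polynomial $e$ of degree at most $k$ in one variable. By symmetry let $|w|\le1$. Expand $e(x)$ in powers of $(x-w)/\rho(w)$ and use $|x-w|/\max(1,|x|)\le C\operatorname{dist}(x,w)$. This gives $|e(x)|\le C\beta(x,w)^k\|e\|_w$ on the whole sphere.

Now $\|e\|_z\le C\sup_{x\in U(z,1)}|e(x)|$. For such $x$,
$$\operatorname{dist}(x,w)\le\operatorname{dist}(z,w)+C\rho(z)\le C(\operatorname{dist}(z,w)+\rho(w)).$$
Hence $\beta(x,w)\le C\beta(z,w)$. ∎

In particular, $\|\cdot\|_z\asymp\|\cdot\|_w$ for $z\in U(w,1/2)$. The essential feature of Lemma 4 is that it contains no factor $\rho(w)/\rho(z)$. Passing from a coarse scale to a much finer one nearby costs only a constant.

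Let $\mu$ be the product of the measures $dA(z_j)/\rho_j(z_j)$, where $dA$ is spherical area. Let $v$ be a $(0,i)$-form whose coefficients are $E$-valued sections. Define $\|v(z)\|_z^2$ as the sum of the squared $\|\cdot\|_z$-norms of its coefficients at $z$, in the local coordinates at $z$. Put
$$
\|v\|_\mu^2:=\int_X\|v(z)\|_z^2\,d\mu(z).
$$
For $x\in\mathcal P_N^q$, Parseval's identity shows that the mean of $\|x(z)\|^2$ over any product of circles about the origin is at most $\|x\|^2$. The measure $\mu$ is rotation invariant and $\mu(X)\le C\Lambda$. Therefore
$$
\|x\|_\mu^2\le C\Lambda\|x\|^2. \tag{H}
$$

**Lemma 5.** Let $i\ge1$ and $N/2\le K'\le N$. Let $v$ be a smooth $\bar\partial$-closed $(0,i)$-form on $X$ whose coefficients are $E$-valued sections of degree $K'$. Then there is a smooth $(0,i-1)$-form $\mathcal Hv$ of the same kind with
$$\bar\partial\mathcal Hv=v,\qquad\|\mathcal Hv\|_\mu\le C\Lambda\|v\|_\mu .$$

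*Proof.* See Appendix A. ∎

### 4.3. Global division

If $E\subset\mathcal P_k\otimes E'$, then $\operatorname{ev}$ maps $E$-valued sections of degree $K'$ to $E'$-valued sections of degree $K'+k$. It commutes with $\bar\partial$. It does not increase the pointwise norm $\|\cdot\|_z$, because in the local coordinates at $z$ it extracts the constant coefficient.

**Lemma 6.** There are integers $k_0\ge\max(\ell,2)$, $k_1,\dots,k_D$ and a number $\eta\in(0,1)$, depending only on $D,q,\ell$, such that for every $R$ there are spaces
$$
E_{-1}=\mathbb C^q,\qquad E_0=\mathcal V_{k_0},\qquad E_i\subset\mathcal P_{k_i}\otimes E_{i-1}\quad(1\le i\le D)
$$
with the following properties.

1. For $i\ge1$, we have $\operatorname{ev}\circ\operatorname{ev}=0$ on $E_i$-valued sections.
2. Let $N\ge k_0+\dots+k_D$, $0\le i\le D$ and $r\le1$. Let $u$ be a bounded holomorphic $E_{i-1}$-valued section of degree $N-k_0-\dots-k_{i-1}$ on $U(w,r)$. Assume that $u\in\mathcal V_N$ if $i=0$, and that $\operatorname{ev}u=0$ if $i\ge1$. Then $u=\operatorname{ev}F$ on $U(w,\eta r)$, where $F$ is a holomorphic $E_i$-valued section and
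$$\sup_z\|F(z)\|_w\le C_r\sup_z\|u(z)\|_w .$$

*Proof.* Let $\ell_0=\ell$ and $\mathcal M^{(0)}=\mathcal V_\ell$. Suppose that $\mathcal M^{(i)}\subset\mathcal P_{\ell_i}\otimes E_{i-1}$ has been defined, with $\ell_i$ and $\dim E_{i-1}$ bounded independently of $R$. Choose $k_i\ge2$ so that Lemma 3 holds for degree $\ell_i$ and for all possible values of $\dim E_{i-1}$. Put
$$
E_i:=(\mathcal M^{(i)})_{k_i},\qquad \mathcal M^{(i+1)}:=\{F\in\mathcal P_{\ell_{i+1}}\otimes E_i:\ \operatorname{ev}F=0\}.
$$
In each of the $2^D$ standard charts of $X$, the map $\operatorname{ev}$ on $E_i$-valued sections is a polynomial matrix of bounded size and degree. Take $\ell_{i+1}$ to be the bound in (F1). A syzygy of degree at most $\ell_{i+1}$ in one chart represents an element of $\mathcal M^{(i+1)}$. By (F2), $\mathcal M^{(i+1)}$ therefore generates the kernel of $\operatorname{ev}$ on germs at every point of $X$. Statement 1 holds by construction.

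For statement 2, identify $(E_{i-1},\|\cdot\|_w)$ isometrically with a coordinate space. The germs of $u^w$ lie in the module generated by $\{e^w:e\in\mathcal M^{(i)}\}$. Multiplying this subspace by $\mathcal P_{k_i-\ell_i}$ and taking the span gives $\{e^w:e\in E_i\}$. Now apply the dilated form of Lemma 3, with $\eta$ the least of the finitely many radii involved. ∎

We now fix
$$k:=k_0,\qquad \bar k:=k_0+\dots+k_D,\qquad n_0:=2\bar k+13 .$$
If $\mathbf n\ge n_0$, then $K\ge6$, and all the degrees $N-k_0-\dots-k_i$ are at least $N/2$.

**Proposition 1 (Global division).** Let $\mathbf n\ge n_0$. For every $R$ and every $x\in\mathcal V_N$ there is $F\in\mathcal P_K\otimes\mathcal V_k$ such that
$$
\operatorname{ev}F=x,\qquad \|F\|_\mu^2\le C\Lambda^{2D+1}\|x\|^2 .
$$

*Proof.* Put $r_{-1}=1/4$, $r_i=\eta c_0r_{i-1}$ and $\delta=c_0r_D$. Take a $\delta$-partition and let
$$x_b^\sharp:=\sup_{z\in U(w_b,1/4)}\|x(z)\| .$$
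Call a tuple $(b_0,\dots,b_i)$ *adjacent* if the sets $U(w_{b_\nu},\delta)$ have a common point. Repetitions are allowed.

*Step 1: local solutions.* For $0\le i\le D$ and each adjacent tuple, we construct a holomorphic $E_i$-valued section $F_{b_0\dots b_i}$ on $U(w_{b_0},r_i)$ such that
$$
\operatorname{ev}F_{b_0}=x,\qquad
\operatorname{ev}F_{b_0\dots b_i}=\sum_{\nu=0}^i(-1)^\nu F_{b_0\dots\widehat{b_\nu}\dots b_i}\quad(i\ge1), \tag{C}
$$
$$
\sup_z\|F_{b_0\dots b_i}(z)\|_{w_{b_0}}\le C\max_\nu x^\sharp_{b_\nu}.
$$
For $i=0$ use Lemma 6. For $i\ge1$, the alternating sum in (C) is defined on $U(w_{b_0},c_0r_{i-1})$ by (U), and it obeys the required bound by Lemma 4. Applying $\operatorname{ev}$ to it and using (C) for $i-1$ gives terms that cancel in pairs. So Lemma 6 applies again.

*Step 2: smooth forms.* Following the collating construction [24, Section 9], define
$$
v_i:=\sum_{(b_0,\dots,b_i)\ \text{adjacent}}F_{b_0\dots b_i}\ \chi_{b_0}\,\bar\partial\chi_{b_1}\wedge\dots\wedge\bar\partial\chi_{b_i}.
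$$
This is a smooth $E_i$-valued $(0,i)$-form on $X$. Apply $\operatorname{ev}$ and insert (C). The terms with $\nu\ge1$ vanish because $\sum_b\bar\partial\chi_b=0$. In the term with $\nu=0$ use $\sum_b\chi_b=1$. The result is
$$
\operatorname{ev}v_0=x,\qquad\operatorname{ev}v_i=\bar\partial v_{i-1}\quad(i\ge1).
$$
At each point, $\|v_i(z)\|_z\le C\max\{x_b^\sharp:z\in U(w_b,\delta)\}$. The mean value inequality in local coordinates gives
$$
(x_b^\sharp)^2\,\mu(U(w_b,\delta))\le C\int_{U(w_b,1/2)}\|x(z)\|^2d\mu(z).
$$
By bounded overlap and (H), $\|v_i\|_\mu^2\le C\Lambda\|x\|^2$.

*Step 3: descent.* Put $u_D:=v_D$ and
$$u_{i-1}:=v_{i-1}-\operatorname{ev}\mathcal Hu_i,\qquad i=D,\dots,1.$$
We check by downward induction that $\bar\partial u_i=0$ and $\operatorname{ev}u_i=\operatorname{ev}v_i$, so that Lemma 5 applies at each step. For $i=D$ this holds because $v_D$ is a form of top order. If it holds for $i\ge1$, then
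$$\bar\partial u_{i-1}=\bar\partial v_{i-1}-\operatorname{ev}u_i=0,$$
and $\operatorname{ev}u_{i-1}=\operatorname{ev}v_{i-1}$ because $\operatorname{ev}\circ\operatorname{ev}=0$.

Thus $F:=u_0$ is holomorphic on $X$, so $F\in\mathcal P_K\otimes\mathcal V_k$, and $\operatorname{ev}F=x$. Each of the $D$ steps costs a factor $C\Lambda$ in norm. Hence $\|F\|_\mu\le C\Lambda^{D+1/2}\|x\|$. ∎

## 5. Spectral bounds and complexity

### 5.1. Packet expansions

**Lemma 7.** Let $\mathbf n\ge n_0$.

1. For $e\in\mathcal P_k^q$, we have $\|\psi_ae\|^2\asymp L_a^{-1}\|e\|^2_{w_a}$.
2. For any $e_a\in\mathcal P_k^q$, we have $\|\sum_a\psi_ae_a\|^2\le C\sum_a\|\psi_ae_a\|^2$.
3. Every $F\in\mathcal P_K\otimes\mathcal V_k$ can be written as $\sum_a\psi_a\otimes e_a$, with $e_a\in\mathcal V_k$ and $\sum_aL_a^{-1}\|e_a\|_{w_a}^2\le C\|F\|_\mu^2$.

*Proof.* See Appendix A. ∎

### 5.2. The main theorem

**Theorem 1.** For all $D,q,\ell$ there are integers $k,n_0$ and constants $c,C>0$ with the following property. For every $\mathbf n\ge n_0$, every $d$ and every $R\in\mathbb R^{d\times m}$, the matrix $\mathrm S$ in (S) has range $\mathcal V_N$, and its nonzero eigenvalues lie in
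$$
[\,c(\log n)^{-\gamma},\ C\,],\qquad\gamma=D(2D+1).
$$
Equivalently, for unit weights,
$$c(\log n)^{-\gamma}\,\Gamma\preceq\Gamma\mathrm M\Gamma\preceq C\,\Gamma .$$

*Proof.* Let $\Sigma:\bigoplus_a\psi_a\mathcal V_k\to\mathcal P^q_N$ be the summation map. Then $\mathrm S=\Sigma\Sigma^*$, and its range is contained in $\mathcal V_N$. The upper bound is Lemma 7(2).

Let $x\in\mathcal V_N$. Take $F$ from Proposition 1 and expand it by Lemma 7(3). Applying $\operatorname{ev}$ and using Lemma 7(1), we obtain
$$
x=\sum_ax_a,\qquad x_a=\psi_ae_a\in\psi_a\mathcal V_k,\qquad \sum_a\|x_a\|^2\le C(\log n)^\gamma\|x\|^2 .
$$
By the Cauchy–Schwarz inequality,
$$
\|x\|^2=\sum_a\langle\mathrm P_ax,x_a\rangle\le(x^*\mathrm Sx)^{1/2}\Big(\sum_a\|x_a\|^2\Big)^{1/2}.
$$
Hence $x^*\mathrm Sx\ge c(\log n)^{-\gamma}\|x\|^2$. The statement about $\Gamma$ follows by substituting $x=T^\top y$. ∎

### 5.3. Computational complexity

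For weights satisfying (W), put
$$
\mathrm S_{\mathrm W}:=G^\top\mathrm M(\widetilde R)G=\Theta\,\mathrm S\,\Theta ,
$$
where $\mathrm S$ is formed with $\widetilde R$. This matrix has the same range as $G^\top$ and the same nonzero eigenvalues as $\mathrm S^{1/2}\Theta^2\mathrm S^{1/2}$. By (SC) and Theorem 1, they lie in an interval $[\lambda_-,\lambda_+]$, where
$$
\lambda_-=c\,\omega^{-1}(\log n)^{-\gamma},\qquad\lambda_+=C,\qquad\kappa:=\lambda_+/\lambda_-=O(\omega(\log n)^\gamma).
$$

**Algorithm 1 (Cost function and correction, $\mathbf n\ge n_0$).**

*Input:* $R$, $p$, $\mathrm W$, $\varepsilon$.

1. Compute $s$ and set up $\mathrm M=\mathrm M(\widetilde R)$.
2. Starting from $y=0$, apply $J=\lceil\frac12\sqrt\kappa\log(2/\varepsilon)\rceil$ steps of the Chebyshev iteration for $[\lambda_-,\lambda_+]$ to $\mathrm M\Gamma y=\mathrm Ms$.
3. Set $x=G^\top y$.

*Output:* the approximations $x$ of $\Delta p^*$ and $\|x\|^2$ of $f(R)$.

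**Theorem 2.** Fix $D,q,\ell$. Let the weights satisfy (W), let $d\le m$, and let $0<\varepsilon\le1/2$. For every box and every $R\in\mathbb R^{d\times m}$ for which (INNER) is feasible, a vector $x$ with
$$
\|x-\Delta p^*\|\le\varepsilon\|\Delta p^*\|,\qquad \big|\|x\|^2-f(R)\big|\le3\varepsilon f(R)
$$
can be computed in
$$O\big(\sqrt\omega\,n(\log n)^{1+\gamma/2}\log(1/\varepsilon)\big)$$
operations. The implied constant depends only on $D,q,\ell$.

*Proof.* First let $\mathbf n\ge n_0$. Step 2 returns $y=\varphi(\mathrm M\Gamma)\mathrm Ms$, where $\pi(\lambda)=1-\lambda\varphi(\lambda)$ is the Chebyshev residual polynomial. On $[\lambda_-,\lambda_+]$ it satisfies $|\pi|\le2\exp(-2J/\sqrt\kappa)\le\varepsilon$. Feasibility gives $s=G\Delta p^*$, and so
$$
x=\varphi(\mathrm S_{\mathrm W})\mathrm S_{\mathrm W}\Delta p^*=\Delta p^*-\pi(\mathrm S_{\mathrm W})\Delta p^* .
$$
Since $\Delta p^*$ lies in the range of $\mathrm S_{\mathrm W}$, the first error bound follows, and it implies the second. Products by $G$ and $G^\top$ cost $O(n)$, so Lemma 2 gives the operation count.

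If some $n_j<n_0$, treat the $j$-th array index as part of the block index, and treat the $n_j$ shifts of each equation as separate equations. This is the same problem with $D-1$ levels, and with the numbers of blocks and equations multiplied by bounded factors. Repeat with the threshold $n_0$ of the new problem. After at most $D$ such steps, either the first case applies or the problem has bounded size. ∎

**Note 2.** The proof uses only that $s\in\operatorname{range}G$. Within the same operation count, it solves any consistent system $\Gamma y=s$ to relative accuracy $\varepsilon$ in the energy seminorm. In particular, it applies to every multichannel deconvolution problem $\min_y\|R(z)^\top y(z)-b(z)\|$ on a box, with filters of bounded number and size.

## 6. Sensitivity, derivatives, and accuracy of computations

In this section the weights are finite and satisfy (W), $d\le m$, and $\mathbf n\ge n_0$. Then $\Delta p^*=\Pi\,\mathrm W^{1/2}p$, where $\Pi=\Pi(R)$ is the orthogonal projector onto the range of $G^\top$. Let $\mathrm Q=\mathrm Q(R)$ be the orthogonal projector of $\mathcal P_k^q$ onto $\mathcal V_k(\widetilde R)$. Its size does not depend on $n$.

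### 6.1. Sensitivity and derivatives

The cost function can jump where the rank of $\Gamma$ changes. The next theorem shows that all such behaviour is contained in the map $R\mapsto\mathrm Q(R)$.

**Theorem 3.** Under the assumptions of this section, the following statements hold.

1. For all $R$ and $R'$,
$$\|\Pi(R)-\Pi(R')\|\le\omega\,n^{C}\,\|\mathrm Q(R)-\mathrm Q(R')\| .$$
2. Let $R(\tau)$ be a $C^1$ family on which $\mathrm Q$ has constant rank. Then $\Delta p^*$ and $f$ are $C^1$ in $\tau$. Given $R$, $\dot R$ and $0<\varepsilon\le1/2$, the derivative of $\Delta p^*$ can be computed with error at most $\varepsilon\|\dot{\mathrm Q}\|\,\|p\|_{\mathrm W}$ in $O(\omega\,n(\log n)^{1+\gamma}\log(\omega n/\varepsilon))$ operations.

*Proof.* Let $\Psi_a$ be multiplication by $\psi_a$ on $\mathcal P_k^q$, and let $\mathrm H_a=\Psi_a^*\Psi_a$. Then
$$
\mathrm P_a=\Psi_a\mathrm Q\,(\mathrm Q\mathrm H_a\mathrm Q+\mathrm I-\mathrm Q)^{-1}\mathrm Q\Psi_a^* . \tag{P}
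$$
Lemma 4 with $z=0$ gives $\|e\|\le CL_a^{\bar k}\|e\|_{w_a}$. By Lemmas 1 and 7(1), the eigenvalues of $\mathrm H_a$ lie in $[cn^{-2\bar k-1},C]$. Hence $\mathrm S_{\mathrm W}$ is a smooth function of $\mathrm Q$, with Lipschitz constant at most $n^C$.

Primes will denote quantities for $R'$. We have
$$(\mathrm I-\Pi')\Pi=(\mathrm I-\Pi')(\mathrm S_{\mathrm W}-\mathrm S_{\mathrm W}')\mathrm S_{\mathrm W}^+ .$$
Together with the same identity with $R$ and $R'$ exchanged, this gives $\|\Pi-\Pi'\|\le2\|\mathrm S_{\mathrm W}-\mathrm S'_{\mathrm W}\|/\lambda_-$. Statement 1 follows.

In statement 2, $\mathrm Q$ is the range projector of a $C^1$ matrix of constant rank and bounded size. So $\mathrm Q$ is $C^1$, and $\dot{\mathrm Q}$ costs $O(1)$ operations. The projector $\mathrm I-\Pi$ is the Riesz projector of $\mathrm S_{\mathrm W}$ for the circle $|\lambda|=\lambda_-/2$, so it is also $C^1$.

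Put $A=\mathrm I-\mathrm S_{\mathrm W}/\lambda_+$ and iterate
$$
x_0=\mathrm W^{1/2}p,\quad\dot x_0=0,\qquad x_{j+1}=Ax_j,\quad\dot x_{j+1}=A\dot x_j+\dot Ax_j. \tag{IT}
$$
Only the small middle factors in (P) depend on $\tau$, so each step costs $O(n\log n)$.

The matrix $B=A-(\mathrm I-\Pi)$ satisfies $\|B\|\le1-1/\kappa$ and $A^J=\mathrm I-\Pi+B^J$. By the Lipschitz bounds above, $\|\dot B\|\le\omega n^C\|\dot{\mathrm Q}\|$. Differentiating the identity for $A^J$ gives
$$
\|\dot x_J+\dot\Pi x_0\|\le J(1-1/\kappa)^{J-1}\,\omega n^C\|\dot{\mathrm Q}\|\,\|p\|_{\mathrm W}.
$$
So $-\dot x_J$ has the required accuracy for some $J=O(\kappa\log(\omega n/\varepsilon))$. ∎

For a family with several parameters, the gradient of $f$ and the Gauss–Newton approximation of its Hessian consist of inner products of $\Delta p^*$ and these derivatives.

### 6.2. Accuracy of the computational process

The iteration $x_{j+1}=Ax_j$ in (IT) does not use $\Gamma$, and $\|A\|\le1$. Suppose that each product by $A$ is computed with error at most $\varepsilon'$ times the norm of its argument, and that $J\varepsilon'\le1$. Then the computed vector $x_0-x_J$ differs from $\Delta p^*$ by at most
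$$\big((1-1/\kappa)^J+2J\varepsilon'\big)\|p\|_{\mathrm W}.$$
The matrices inverted in (P) have condition numbers polynomial in $n$, uniformly in $R$. The only step whose conditioning is not bounded uniformly in $R$ is the computation of $\mathrm Q$, which has bounded size.

## 7. Conclusions

For a fixed number of levels, number of channels and window, and for weights of bounded ratio within each channel, the inner problem of variable projection can be solved in nearly linear time for every system of difference equations. Neither the invertibility nor the condition number of $\Gamma$ enters the operation count.

The result is asymptotic. The proof gives no numerical values for $k$, $n_0$ or $c$, and we make no claim about practical running times. We do not know whether the logarithmic factor in Theorem 1 is necessary. Individual fixed or missing entries and nonrectangular domains are not covered. The outer minimization over $R$ remains a nonconvex problem.

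## Appendix A. Proofs

**Proof of Lemma 1.** Suppose that a sequence $(a_t)$ is supported on $O(L)$ consecutive nonnegative integers, and that its $r$-th differences are at most $C_rL^{-r}$ for each $r\ge0$. Multiplying its generating polynomial by $(1-z)^r$ shows that
$$
\Big|\sum_ta_tz^t\Big|\le C_rL\,(1+L|1-z|)^{-r},\qquad|z|\le1. \tag{SP}
$$
Apply this to $g_L(t)$ for $|z|\le1$, and to $g_L(K-t)$ in the variable $\zeta/z$ for $|z|\ge1$. This gives the upper bound.

For the lower bound, all exponents satisfy $t<L$. Hence $|z|^t\ge(1-1/L)^L\ge1/4$ and $|\arg(\bar\zeta z)^t|\le1$. The interval $[L/4,L/2]$ contains at least $L/8$ integers. So the real part of $\psi_{L,\zeta}(z)$ is at least $\cos(1)/32$. ∎

**Proof of Lemma 3.** *Step 1: division by one fixed matrix.* We recall the standard basis argument, see [19]. Fix rationally independent numbers $\lambda_1,\dots,\lambda_D>0$. Let $\mathcal B_\tau$ be the Banach algebra of power series with norm $\sum_\alpha|x_\alpha|\tau^{\lambda\cdot\alpha}$. Let $B$ be a polynomial matrix, and let $\mathcal N$ be the module of germs at $0$ generated by its columns. We claim that, for all sufficiently small $\tau$,
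$$
\text{every }x\in\mathcal N\text{ with entries in }\mathcal B_\tau\text{ equals }Bu\text{ with }\|u\|_{\mathcal B_\tau}\le C_{B,\tau}\|x\|_{\mathcal B_\tau}. \tag{DIV}
$$

Give the monomial $\xi^\alpha$ in component $i$ the weight $\lambda\cdot\alpha+o_i$, with offsets $o_i$ chosen so that all weights are distinct. Use the equivalent norm in which a monomial has norm $\tau^{\text{weight}}$. Let $\operatorname{in}(h)$ denote the term of $h$ of lowest weight. By Dickson's lemma, there are finitely many $h_j\in\mathcal N$ whose initial terms divide those of all nonzero elements of $\mathcal N$. For all small $\tau$, we have $h_j=Bu_j$ with $u_j$ of finite norm, and
$$\|h_j-\operatorname{in}(h_j)\|\le\tfrac12\|\operatorname{in}(h_j)\| .$$

Sort the monomials of $x$ to write $x=\sum_ja_j\operatorname{in}(h_j)+x'$, where no monomial of $x'$ is divisible by any $\operatorname{in}(h_j)$ and the norms of the summands add up to $\|x\|$. Then $x-\sum_ja_jh_j-x'$ has norm at most $\|x\|/2$. Repeating this and summing gives $x=\sum_ja_jh_j+x'$, with $x'$ as before and $\sum_j\|a_j\|\,\|\operatorname{in}(h_j)\|\le2\|x\|$. If $x\in\mathcal N$, then $x'\in\mathcal N$, which forces $x'=0$. This proves (DIV).

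*Step 2: a limit module.* Suppose that the lemma is false. Then for each $i\ge2$ there is a subspace $\mathcal M^i\subset\mathcal P_\ell^q$ for which the conclusion fails with $(k,\eta,C)=(\ell+i,1/i,i)$. Pass to a diagonal subsequence along which, for every $k\ge\ell$, the dimension of $\mathcal M_k^i$ is eventually constant and $\mathcal M^i_k$ converges to a subspace $\mathcal L_k\subset\mathcal P_k^q$. Then $\mathcal P_1\mathcal L_k\subset\mathcal L_{k+1}$.

The graded ring $\bigoplus_{h\ge0}\mathcal P_h$ is generated by $\mathcal P_1$, so it is Noetherian. The space $\bigoplus_{k\ge\ell}\mathcal L_k$ is a graded submodule of the free module of rank $q$ over this ring, so it is finitely generated. We can therefore fix $k$ such that
$$
\operatorname{span}(\mathcal P_h\mathcal L_k)=\mathcal L_{k+h}\qquad\text{for all }h\ge0. \tag{GEN}
$$

Choose orthonormal bases of $\mathcal M^i_k$ that converge to one of $\mathcal L_k$. Use them as the columns of polynomial matrices $B_i\to B_\infty$. Let the columns of $A_\infty$ generate the polynomial syzygies of $B_\infty$, and choose $h$ so that its entries lie in $\mathcal P_h$.

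On vectors with entries in $\mathcal P_h$, multiplication by $B_i$ has range $\mathcal M^i_{k+h}$. By (GEN), multiplication by $B_\infty$ has range $\mathcal L_{k+h}$. These linear maps converge and have the same rank for large $i$, so their kernels converge. Hence there are matrices $A_i\to A_\infty$, with entries in $\mathcal P_h$, such that $B_iA_i=0$.

*Step 3: perturbation.* Fix $\tau$ so small that (DIV) holds for both $B_\infty$ and $A_\infty$, and that $\tau^{\lambda_j}\le1/2$ for all $j$. In this step norms are those of $\mathcal B_\tau$. The constants $C_1,C_2$ may depend on the sequence, but not on $i$.

Given $u$ of finite norm, apply (DIV) to write $B_\infty u=B_\infty e$. By (F2), the germ $u-e$ lies in the module generated by $A_\infty$. A second application of (DIV) gives
$$
u=A_\infty v+e,\qquad\|e\|\le C_1\|B_\infty u\|,\qquad\|v\|\le C_1\|u\|.
$$
Let $\epsilon_i\to0$ bound the operator norms of $A_i-A_\infty$ and $B_i-B_\infty$. The vector $u'=u-A_iv=e+(A_\infty-A_i)v$ satisfies
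$$
B_iu'=B_iu,\qquad\|u'\|\le C_1\|B_iu\|+2C_1\epsilon_i\|u\|.
$$
For large $i$ we have $2C_1\epsilon_i\le1/2$. If $B_iu\ne0$, finitely many repetitions give a vector with the same image and norm at most $3C_1\|B_iu\|$.

Now let $x\ne0$ satisfy the hypothesis of the lemma for $\mathcal M^i$. By (F3), $x=B_iu$ with $u$ holomorphic on $\mathbb D^D$, and hence of finite norm. Cauchy's estimates give $\|x\|\le C_2\sup_\xi\|x(\xi)\|$. So we may choose $u$ with $\|u\|\le3C_1C_2\sup_\xi\|x(\xi)\|$.

Let $F(\xi)\in\mathcal M_k^i$ be the linear combination of the columns of $B_i$ with coefficients $u(\xi)$. It satisfies the conclusion of the lemma with the fixed $k$, with $\eta=\min_j\tau^{\lambda_j}$, and with a constant independent of $i$. For large $i$ this contradicts the choice of $\mathcal M^i$. ∎

**Proof of Lemma 5.** *Step 1: operators in one variable.* Take a $\frac14$-partition of the sphere. If $w_b=|w_b|\zeta$ with $|w_b|\le1$, let
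$$\phi_b:=\psi_{L,\zeta},\qquad L=\max\Big(2,\frac1{2\rho(w_b)}\Big).$$
Since $L\le K'+2$, this is a section of degree $K'$. For $|w_b|>1$ make the same construction in the variable $1/z$. Lemma 1, with $K'$ in place of $K$, gives
$$
|\phi_b(w)|\ge c,\qquad|\phi_b(z)|\le C_r\beta(z,w)^{-r}\qquad(w\in U(w_b,1/4),\ z\in\widehat{\mathbb C}).
$$
For the lower bound, note that $\phi_b$ is constant in its chart if $L=2$. If $L>2$, then $U(w_b,1/4)$ lies in the sector described in Lemma 1.

Let $\mathcal C_b$ be the Cauchy transform, with kernel $1/(\pi(z-w))$, in the standard chart used at $w_b$. It maps a smooth scalar $(0,1)$-form supported in $U(w_b,1/4)$ to a smooth function on the sphere. We have $\bar\partial\mathcal C_bv=v$ for such forms, and $\mathcal C_b\bar\partial u=u$ for functions supported in that disc. For a form $v$ and a section $u$, define
$$
\mathcal Tv:=\sum_b\phi_b\,\mathcal C_b\Big(\frac{\chi_bv}{\phi_b}\Big),\qquad
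\mathcal Ru:=\sum_b\phi_b\,\mathcal C_b\Big(\frac{u\,\bar\partial\chi_b}{\phi_b}\Big).
$$
Then $\bar\partial\mathcal Tv=v$. The Leibniz rule for $\bar\partial(\chi_bu/\phi_b)$ gives $\mathcal T\bar\partial u=u-\mathcal Ru$.

*Step 2: norm bounds.* Let $\mathcal T$ or $\mathcal R$ act in the $j$-th variable on $E$-valued coefficients, with the other variables frozen. We drop the index $j$. Use Lemma 4 to pass from $\|\cdot\|_z$ to $\|\cdot\|_w$, and take $r=\bar k+3$. For either operator, the pointwise norm of the output at $z$ is at most
$$
C\int\mathcal K(z,w)\,\|v(w)\|_w\,d\mu(w),\qquad\mathcal K(z,w):=\frac{\beta(z,w)^{-3}}{\operatorname{dist}(z,w)},
$$
where $v$ is the input. The factor $1/\rho(w)$ in $d\mu$ comes from the normalization of forms for $\mathcal T$, and from $\bar\partial\chi_b$ for $\mathcal R$.

Split the sphere into $O(\log N)$ layers $\{t\le\rho<2t\}$ with dyadic $t$. The part of a layer inside a chordal disc of radius $h$ has $\mu$-measure at most $C\min(h^2/t,h)$. Summing over dyadic distances $h$, one layer contributes at most
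$$
C\sum_h(1+h/t)^{-3}\min(h/t,1)\le C
$$
to $\int\mathcal K(z,w)\,d\mu(w)$. So this integral is $O(\log N)$.

Next fix $w$. The disc of radius $h$ about $w$ has measure at most $Ch^2/\rho(w)$ if $h\le c\rho(w)$, and at most $Ch\log N$ in every case. Hence $\int\mathcal K(z,w)\,d\mu(z)=O(\log N)$ as well. By the Schur test and Fubini's theorem, both operators have norm $O(\log n)$ with respect to $\|\cdot\|_\mu$.

*Step 3: several variables.* Write a form as $v=v'+d\bar z_j\wedge v''$, where $v'$ and $v''$ do not contain $d\bar z_j$. Let $\mathcal T_jv$ be obtained by applying $\mathcal T$ to the second summand, coefficient by coefficient, which removes $d\bar z_j$. Let $\mathcal R_jv$ be obtained by applying $\mathcal R$ to the coefficients of $v'$.

The operator $\mathcal T_j$ anticommutes with $\bar\partial$ in the other variables. By Step 1,
$$\bar\partial\mathcal T_j+\mathcal T_j\bar\partial=\mathrm I-\mathcal R_j ,$$
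and in particular $\mathcal R_j$ commutes with $\bar\partial$. Therefore $\mathcal H:=\sum_j\mathcal R_1\cdots\mathcal R_{j-1}\mathcal T_j$ satisfies
$$
\bar\partial\mathcal H+\mathcal H\bar\partial=\mathrm I-\mathcal R_1\cdots\mathcal R_D .
$$
The last product vanishes on $(0,i)$-forms with $i\ge1$. Step 2 gives $\|\mathcal H\|\le C\Lambda$. ∎

**Proof of Lemma 7.** Put $\theta_a(z):=\beta(z,w_a)^{-2}\le1$. In one variable, the centres of the packets with a given window are equally spaced on a circle, with spacing comparable to $1/L$. Hence, for a fixed window,
$$
\sum_a\theta_a(z)\le C,\qquad\int_{\mathbb T^D}\theta_a\le\frac C{L_a}. \tag{B}
$$
By Lemmas 1 and 4, on $\mathbb T^D$ we have
$$\|\psi_a(z)e(z)\|\le C\theta_a(z)\|e\|_{w_a}. \tag{PW}$$

*Statement 1.* The upper bound follows from (B), (PW) and Parseval's identity. The lower bound is preserved by tensor products, so consider a left packet in one variable.

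By Lemma 1, $|\psi_a|\ge c$ on the arc $|\arg(z/\zeta)|\le1/L$. Cut this arc into $2k+1$ equal parts and choose one point in each odd-numbered part. In the local coordinate at $w_a$, these $k+1$ points are bounded and separated by a constant. Lagrange interpolation bounds $\|e\|^2_{w_a}$ by a constant times the sum of $\|e(z)\|^2$ over these points. Averaging over the choice of points gives $\|e\|_{w_a}^2\le CL\|\psi_ae\|^2$.

*Statement 2.* For the packets with one fixed window, (B), (PW) and the Cauchy–Schwarz inequality give
$$\Big\|\sum_a\psi_ae_a\Big\|^2\le C\sum_aL_a^{-1}\|e_a\|_{w_a}^2 .$$
On the support of a one-variable window of scale $L$,
$$
L/8\le\min(t+1,K+1-t)\le7L/8. \tag{WH}
$$
So the supports of the windows have bounded overlap, and this remains true after adding $\{0,\dots,k\}^D$ to them. Sum over the windows and use statement 1.

*Statement 3.* Start with one variable. Let $\sigma(t)$ be the sum of the squares of all left and right windows. At each point of $[0,K]$ some window equals one, so $\sigma\ge1$ there. Put $h_L=g_L/\sigma$ on $[0,K]$ and $h_L=0$ elsewhere, and define the right dual windows by reflection.

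For $L\ge8$, the support of $g_L$ lies in $[0,K]$, and by (WH) it meets only windows of comparable scale. Hence the $r$-th differences of $h_L$ are at most $C_rL^{-r}$. For $L<8$ this bound is trivial.

The products of the windows and their duals sum to one on $[0,K]$. Write $F=\sum_tF_tz^t$ with $F_t\in\mathcal V_k$. Discrete Fourier inversion of length $L'$ gives $F=\sum_a\psi_a\otimes e_a$, where for a left packet
$$
e_a=\frac L{L'}\sum_th_L(t)F_t\zeta^t
=\frac L{L'}\int_0^{2\pi}F(\varrho \mathrm e^{\mathrm i\vartheta})\sum_th_L(t)\varrho^{-t}(\zeta \mathrm e^{-\mathrm i\vartheta})^t\,\frac{d\vartheta}{2\pi}
$$
for any $\varrho>0$. For right packets the same formulas hold in the variable $1/z$. In several variables we use the product of these formulas. In all cases $e_a\in\mathcal V_k$.

Average over $\varrho\in[1-1/L,\,1-1/(2L)]$. For such $\varrho$, estimate (SP) applies to $h_L(t)\varrho^{-t}$. On the corresponding annulus, $\rho\asymp1/L$ and $d\mu\asymp L\,d\varrho\,d\vartheta$. Let $\Omega\subset X$ be the product of these annuli, or of their reciprocals, associated with the window of $\psi_a$. By (SP) and Lemma 4,
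$$
\|e_a\|_{w_a}\le CL_a\int_\Omega\theta_a(z)\|F(z)\|_z\,d\mu(z),\qquad\int_\Omega\theta_a\,d\mu\le\frac C{L_a}.
$$
The Cauchy–Schwarz inequality and (B) now give, for a fixed window,
$$
\sum_aL_a^{-1}\|e_a\|^2_{w_a}\le C\int_\Omega\|F(z)\|_z^2\,d\mu(z).
$$
The sets $\Omega$ for different windows have disjoint interiors. Summing over the windows completes the proof. ∎

## References

[1] K. Usevich, I. Markovsky, Variable projection for affinely structured low-rank approximation in weighted 2-norms, J. Comput. Appl. Math. 272 (2014); arXiv:1211.3938.

[2] G. Golub, V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, SIAM J. Numer. Anal. 10 (1973).

[3] J. Gillard, K. Usevich, Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review, arXiv:2206.05103.

[4] N. Zvonarev, N. Golyandina, Image space projection for low-rank signal estimation: Modified Gauss-Newton method, arXiv:1803.01419.

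[5] R. Lipton, D. Rose, R. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979).

[6] D. Bini, B. Meini, Solving block-banded block Toeplitz systems with banded Toeplitz blocks, Proc. SPIE 3807 (1999).

[7] H. Khalil, Résolution rapide des systèmes de Toeplitz bande par blocs de Toeplitz bandes, C. R. Math. 348 (2010) 1221–1224.

[8] R. Chan, J. Nagy, R. Plemmons, FFT-based preconditioners for Toeplitz-block least squares problems, SIAM J. Numer. Anal. 30 (1993).

[9] D. Noutsos, S. Serra Capizzano, P. Vassalos, Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate, Theoret. Comput. Sci. 315 (2004).

[10] T. Huckle, J. Staudacher, Multigrid preconditioning and Toeplitz matrices, Electron. Trans. Numer. Anal. 13 (2002) 81–105.

[11] A. Aricò, M. Donatelli, A V-cycle multigrid for multilevel matrix algebras: proof of optimality, Numer. Math. 105 (2007).

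[12] S. Bhowmik, C. Stolk, Preconditioners based on windowed Fourier frames applied to elliptic partial differential equations, arXiv:1009.1925.

[13] J. Xu, Iterative methods by space decomposition and subspace correction, SIAM Rev. 34 (1992).

[14] I. Daubechies, A. Grossmann, Y. Meyer, Painless nonorthogonal expansions, J. Math. Phys. 27 (1986).

[15] L. Hörmander, An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.

[16] L. Hörmander, Generators for some rings of analytic functions, Bull. Amer. Math. Soc. 73 (1967).

[17] B. Berndtsson, M. Andersson, Henkin–Ramirez formulas with weight factors, Ann. Inst. Fourier 32 (1982).

[18] A. Douady, Le problème des modules pour les sous-espaces analytiques compacts d'un espace analytique donné, Ann. Inst. Fourier 16 (1966).

[19] A. Galligo, Théorème de division et stabilité en géométrie analytique locale, Ann. Inst. Fourier 29 (1979).

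[20] C. Bruce, A. Dor-On, A proof of the Arveson–Douglas conjecture, arXiv:2611.37464.

[21] L. Ding, X. Fang, X. Tang, The homogeneous Arveson–Douglas theorem, arXiv:2611.41335.

[22] G. Hermann, Die Frage der endlich vielen Schritte in der Theorie der Polynomideale, Math. Ann. 95 (1926).

[23] J.-P. Serre, Géométrie algébrique et géométrie analytique, Ann. Inst. Fourier 6 (1956).

[24] R. Bott, L. Tu, Differential Forms in Algebraic Topology, Springer, 1982.
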